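\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{Tr}

\title{A short proof of exact recovery for clustering and biclustering by semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The densest $k$-disjoint-clique problem models the clustering of data that may contain outliers. Ames proved that a semidefinite relaxation of this problem recovers $k$ clusters planted in a random weighted graph on $N$ nodes, provided that every cluster is large compared with $\sqrt N$ and with the number of outliers. We give a short, self-contained proof of this theorem, with explicit constants. Optimality and uniqueness both follow from a one-line inequality, and the only result we quote is Hoeffding's inequality.

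The same method proves Ames's companion theorem on biclustering under weaker hypotheses. For biclusters of equal size and no outliers, it lowers the size needed for recovery from order $N^{2/3}$ to order $N^{1/2}$.
\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

To \emph{cluster} a data set is to sort its objects into groups whose members resemble one another. If pairwise similarities are recorded as the edge weights $W$ of a complete graph, then clusters appear as disjoint cliques carrying heavy edges. The \emph{densest $k$-disjoint-clique problem} asks for $k$ disjoint cliques of greatest total density and allows some nodes, the \emph{outliers}, to remain unassigned. The main theorem of Ames \cite[Theorem~2.1]{Ames} says that a semidefinite relaxation solves this problem exactly, with high probability, when $W$ is drawn from a model with planted clusters.

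We state this theorem in Section~\ref{sec:clique} and prove it in Section~\ref{sec:proof}. The idea is as follows. The planted solution $X^*$ is an orthogonal projection. Put $Q=I-X^*$ and $A=W-\mu I$; the shift $\mu$ does not affect the optimizer because the relaxation fixes the trace. Now split
\[
A=QAQ+H .
\]
For a suitable $\mu$, the first summand is negative semidefinite. The second has nonnegative diagonal, and each entry $H_{ij}$ is at most the mean of $H_{ii}$ and $H_{jj}$. A feasible $X$ is positive semidefinite and nonnegative, with row sums at most one, and so
\[
\tr(AX)\le\tr(HX)\le\tr H=\tr(AX^*).
\]

In \emph{biclustering}, objects and their features are grouped at the same time, and the graph is bipartite. Ames gives a recovery guarantee for this problem as well \cite[Theorem~3.1]{Ames}. In Sections~\ref{sec:biclique} and~\ref{sec:biproof} we obtain a stronger form of it by the same method. The proof of the main theorem does not depend on these two sections.

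Most earlier proofs of such results verify the Karush--Kuhn--Tucker conditions. Ames builds the multipliers block by block from auxiliary linear systems, estimates the solutions of those systems, and proves uniqueness from a further inequality on block sums. Pirinen and Ames \cite{PA} carry this approach over to heterogeneous and sparse weights. For the related relaxation of Peng and Wei \cite{PW}, in which all row sums equal one and there are no outliers, certificates are constructed in \cite{ABC,IMPV,LLLSW,YSC}. The shortest of these constructions, and the closest to our argument, is that of Yan, Sarkar and Cheng \cite{YSC} for the stochastic block model. Their semidefinite multiplier, defined there block by block, equals our $-QAQ$ when there are no outliers. Thus we do not claim a new certificate. The simplification is that the single matrix $H$ replaces the multipliers. No equations are solved and no complementary slackness is checked, the outliers need no separate construction, and uniqueness needs no further estimate. Unlike \cite{PA,YSC}, we do not address sparse weights, which lie outside Ames's theorem.

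The individual ingredients are known. The splitting above is the tangent space decomposition used in low-rank matrix recovery \cite{CR}. The primal analyses \cite{BGRV,FC,GV} apply it to the noise and then compare each piece with an $\ell_1$ measure of the error $X-X^*$; applying it to the whole shifted objective makes those comparisons unnecessary. Lemma~\ref{lem:trace} is a form of the standard decomposition of a diagonally dominant matrix, here $I-X$, into rank-one terms \cite{BC}. The net argument in Lemma~\ref{lem:noise} is also standard \cite{Ver}.

%======================================================================
\section{The densest $k$-disjoint-clique problem and its relaxation}
\label{sec:clique}
%======================================================================

Throughout, $\e$ is the all-ones vector, $\e_i$ is the $i$th standard basis vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $X\ge0$ if $X$ is entrywise nonnegative and $X\succeq0$ if $X$ is symmetric positive semidefinite.

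Let $W$ be the symmetric weight matrix of the complete graph on $V=\{1,\dots,N\}$. A \emph{$k$-disjoint-clique subgraph} is given by disjoint nonempty sets $C_1,\dots,C_k\subseteq V$. Let $C_{k+1}$ be the set of remaining nodes. For $q\le k+1$, let $r_q=|C_q|$ and let $v_q$ be the characteristic vector of $C_q$. Put $\hat r=\min_{q\le k}r_q$. The \emph{density} of the subgraph is $\sum_{q\le k}v_q^TWv_q/r_q=\tr(WX^*)$, where
\begin{equation}\label{eq:Xstar}
X^*=\sum_{q=1}^k\frac{v_qv_q^T}{r_q}.
\end{equation}
Ames relaxes the maximization of density to the semidefinite program
\begin{equation}\label{eq:sdp}
\max\{\tr(WX):\ X\e\le\e,\ \tr X=k,\ X\ge0,\ X\succeq0\}.
\end{equation}
Every matrix of the form \eqref{eq:Xstar} is feasible, and different subgraphs give different matrices. Hence, if $X^*$ is the unique optimal solution of \eqref{eq:sdp}, then its subgraph is the unique densest one.

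In the \emph{planted cluster model}, the sets $C_1,\dots,C_k$ are fixed in advance. The entries $W_{ij}$, $i\le j$, are independent random variables with values in $[0,1]$, and
\begin{itemize}
\item $\E[W_{ij}]=\alpha$ if $i,j\in C_q$ for some $q\le k$;
\item $\E[W_{ij}]=\beta$ otherwise.
\end{itemize}
In \cite{Ames} the entries of each kind are also identically distributed, but we do not need this.

\begin{theorem}\label{thm:main}
Let $W$ be drawn from the planted cluster model, and let
\[
\gamma=\begin{cases}2\alpha-2\beta&\text{if }r_{k+1}=0,\\ \alpha-2\beta&\text{if }r_{k+1}>0.\end{cases}
\]
Suppose that $\gamma>0$ and
\begin{equation}\label{eq:hyp}
64\sqrt N+16\beta r_{k+1}\le\gamma\hat r .
\end{equation}
Then, with probability at least
\[
1-2\exp(-N)-2kN\exp(-\gamma^2\hat r/128),
\]
the matrix $X^*$ is the unique optimal solution of \eqref{eq:sdp}, and $C_1,\dots,C_k$ form the unique densest $k$-disjoint-clique subgraph.
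\end{theorem}

This contains \cite[Theorem~2.1]{Ames} in full. The hypothesis there is
\[
c_1\sqrt N+c_2\sqrt{kr_{k+1}}+c_3r_{k+1}\le\gamma\hat r
\]
for suitable positive constants, and it implies \eqref{eq:hyp} when $c_1=64$, $c_3=16$ and $c_2>0$ is arbitrary. Moreover, $\gamma\le2$, so \eqref{eq:hyp} gives $k\hat r\le N\le\hat r^2/1024$. The failure probability is therefore at most $2\exp(-\hat r)+\hat r^3\exp(-\gamma^2\hat r/128)$. For given $\alpha$ and $\beta$, this tends to zero exponentially as $\hat r\to\infty$, uniformly in $N$, $k$ and the cluster sizes.

%======================================================================
\section{The densest $k$-disjoint-biclique problem and its relaxation}
\label{sec:biclique}
%======================================================================

Now let $W\in\R^{M\times N}$ be the weight matrix of a complete bipartite graph with sides $U$ and $V$. A \emph{$k$-disjoint-biclique subgraph} is given by pairs $(U_1,V_1),\dots,(U_k,V_k)$, where the sets $U_q\subseteq U$ and $V_q\subseteq V$ are nonempty and disjoint. Let $U_{k+1}$ and $V_{k+1}$ consist of the remaining nodes. For $q\le k+1$, let $m_q,n_q$ be the sizes and $u_q,v_q$ the characteristic vectors of $U_q,V_q$. Put $\hat n=\min_{q\le k}n_q$.

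Let $F$ and $G$ be the matrices with orthonormal columns $u_q/\sqrt{m_q}$ and $v_q/\sqrt{n_q}$, $q\le k$, respectively. The density of the subgraph is $\tr(F^TWG)$. Ames's relaxation, in a symmetric matrix $Z$ indexed by $U\cup V$, is
\begin{equation}\label{eq:bisdp}
\begin{array}{ll}
\max&\tr(W^TZ_{U,V})\\
\text{s.t.}&Z_{U,U}\e\le\e,\quad Z_{V,V}\e\le\e,\quad \tr Z_{U,U}=\tr Z_{V,V}=k,\quad Z\ge0,\quad Z\succeq0 .
\end{array}
\end{equation}
The matrix
\[
Z^*=\begin{pmatrix}F\\G\end{pmatrix}\begin{pmatrix}F\\G\end{pmatrix}^T
\]
is feasible, determines the subgraph, and has the density as its objective value. So uniqueness for the relaxation again implies uniqueness of the densest subgraph.

In the \emph{planted bicluster model}, the entries of $W$ are independent with values in $[0,1]$. They have mean $\alpha$ on the blocks $U_q\times V_q$, $q\le k$, and mean $\beta$ elsewhere.

\begin{theorem}\label{thm:bi}
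Let $W$ be drawn from the planted bicluster model. Suppose that $m_q=\tau_q^2n_q$ with $0<\tau_-\le\tau_q\le\tau_+$ for all $q\le k+1$, and that $\alpha^2\tau_->\beta^2\tau_+$. If $n_{k+1}>0$, suppose also that $\alpha>2\beta$. There are $c,c'>0$, depending only on $\alpha,\beta,\tau_-,\tau_+$, such that if
\begin{equation}\label{eq:bihyp}
c\sqrt{(1+n_{k+1})N}\le\hat n,
\end{equation}
then, with probability at least $1-\exp(-c'\hat n)$, the matrix $Z^*$ is the unique optimal solution of \eqref{eq:bisdp} and the planted subgraph is the unique densest $k$-disjoint-biclique subgraph.
\end{theorem}

This contains \cite[Theorem~3.1]{Ames}. That theorem assumes $\gamma>0$, where again $\gamma$ is $2\alpha-2\beta$ without outliers and $\alpha-2\beta$ with them, and $\alpha\tau_q>\beta\tau_s$ for all $q,s$. These assumptions imply our conditions on $\alpha$ and $\beta$, with $\tau_-=\min_q\tau_q$ and $\tau_+=\max_q\tau_q$. Its size condition is
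\[
c_1\big(\sqrt k+\sqrt{n_{k+1}}+1\big)\sqrt N+\beta\tau_{k+1}n_{k+1}\le c_2\gamma\hat n,
\]
which implies \eqref{eq:bihyp} when $c_1=2c$ and $c_2=1$. For equal biclusters and no outliers, the term $\sqrt{kN}$ forces $\hat n=\Omega(N^{2/3})$, whereas \eqref{eq:bihyp} asks only for $\hat n\ge c\sqrt N$.

%======================================================================
\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
%======================================================================

Write $P=X^*$ and $Q=I-P$. Both are orthogonal projections. The matrix $P$ has rank $k$; it replaces the entries of a vector on each cluster by their average and sets the entries on the outliers to zero.

\subsection{A sufficient condition for optimality and uniqueness}

\begin{lemma}\label{lem:trace}
Let $H$ be a symmetric matrix such that
\begin{equation}\label{eq:H}
H_{ii}\ge0\quad\text{and}\quad H_{ii}+H_{jj}-2H_{ij}\ge0\qquad\text{for all }i,j.
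\end{equation}
Then $\tr(HX)\le\tr H$ for every symmetric $X\ge0$ with $X\e\le\e$.
\end{lemma}

\begin{proof}
We have $\sum_{i,j}H_{ij}X_{ij}\le\sum_{i,j}\frac12(H_{ii}+H_{jj})X_{ij}=\sum_iH_{ii}(X\e)_i\le\sum_iH_{ii}$.
\end{proof}

\begin{theorem}\label{thm:det}
Let $\mu\in\R$, $A=W-\mu I$ and $H=A-QAQ$. Suppose that
\begin{enumerate}
\item[(a)] $x^TAx<0$ whenever $Qx=x\ne0$, and
\item[(b)] $H$ satisfies \eqref{eq:H}.
\end{enumerate}
Then $P$ is the unique optimal solution of \eqref{eq:sdp}.
\end{theorem}

\begin{proof}
Let $X$ be feasible and write $X=\sum_\ell x_\ell x_\ell^T$. By (a), (b) and Lemma~\ref{lem:trace},
\[
\tr(AX)=\tr(HX)+\sum_\ell(Qx_\ell)^TA(Qx_\ell)\le\tr H=\tr A-\tr(AQ)=\tr(AP).
\]
Adding $k\mu$ to both sides gives $\tr(WX)\le\tr(WP)$.

If equality holds, then every $Qx_\ell$ is zero, so the range of $X$ lies in the $k$-dimensional range of $P$. The eigenvalues of $X$ are at most $1$, because $X\ge0$ and $X\e\le\e$. They sum to $k$, so $X$ is the identity on the range of $P$. Hence $X=P$.
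\end{proof}

\subsection{Bounds on the noise}

We use the following inequality of Hoeffding \cite[Theorem~2]{Hoe}.

\begin{theorem}[Hoeffding]
Let $S$ be a sum of independent random variables, the $i$th of which takes values in an interval of length $\ell_i$. Then $\Pr(|S-\E[S]|\ge t)\le2\exp(-2t^2/\sum_i\ell_i^2)$ for all $t>0$.
\end{theorem}

\begin{lemma}\label{lem:noise}
Let $W$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent with values in $[0,1]$, and let $D=W-\E[W]$. Let $C_1,\dots,C_k$ be fixed sets of at least $\hat r$ indices each, and let $\epsilon>0$. With probability at least $1-2\exp(-N)-2kN\exp(-2\epsilon^2\hat r)$,
\begin{equation}\label{eq:noise}
\|D\|<4\sqrt N\qquad\text{and}\qquad\Big|\frac1{|C_q|}\sum_{j\in C_q}D_{ij}\Big|\le\epsilon\quad\text{for all }i\le N,\ q\le k.
\end{equation}
\end{lemma}

\begin{proof}
The entries in one row are independent. By Hoeffding's inequality, each of the $kN$ averages violates its bound with probability at most $2\exp(-2\epsilon^2\hat r)$.

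For the norm, let $\mathcal N$ be a maximal set of unit vectors at pairwise distance more than $1/4$. The balls of radius $1/8$ about its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^N$. Take a unit vector $x$ with $|x^TDx|=\|D\|$, and $y\in\mathcal N$ with $\|x-y\|\le1/4$. Then
\[
|x^TDx-y^TDy|=|(x-y)^TD(x+y)|\le\|D\|/2,
\]
so $\|D\|\le2\max_{y\in\mathcal N}|y^TDy|$. For a fixed unit vector $y$, the sum $y^TDy=\sum_iy_i^2D_{ii}+\sum_{i<j}2y_iy_jD_{ij}$ has independent terms, lying in intervals whose squared lengths total at most $2\|y\|^4=2$. Hence $\Pr(|y^TDy|\ge2\sqrt N)\le2\exp(-4N)$, and
\[
\Pr(\|D\|\ge4\sqrt N)\le2\cdot9^N\exp(-4N)\le2\exp(-N).\qedhere
\]
\end{proof}

\subsection{Verification of the condition in the planted case}
\label{sec:verify}

Take $\epsilon=\gamma/16$ and $\mu=\epsilon\hat r$, so that \eqref{eq:hyp} reads $4\sqrt N+\beta r_{k+1}\le\mu$. The event \eqref{eq:noise} has at least the probability stated in Theorem~\ref{thm:main}. We show that it implies conditions (a) and (b) of Theorem~\ref{thm:det}. We have $\E[W]=\beta\e\e^T+(\alpha-\beta)\sum_{q\le k}v_qv_q^T$. Since $Q\e=v_{k+1}$ and $Qv_q=0$ for $q\le k$,
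\begin{equation}\label{eq:mean}
Q\,\E[W]\,Q=\beta v_{k+1}v_{k+1}^T .
\end{equation}

\emph{Condition (a).} If $Qx=x\ne0$, then \eqref{eq:noise} and \eqref{eq:mean} give
\[
x^TWx=x^TDx+\beta(v_{k+1}^Tx)^2<(4\sqrt N+\beta r_{k+1})\|x\|^2\le\mu\|x\|^2 .
\]

\emph{Condition (b).} The two quantities in \eqref{eq:H} are the values of $x^THx$ at $x=\e_i$ and at $x=\e_i-\e_j$. By the definition of $H$, we have $x^THx=0$ whenever $Qx=x$. This settles the first inequality when $i$ is an outlier, and the second when $i$ and $j$ lie in the same one of the sets $C_1,\dots,C_{k+1}$.

For the remaining cases, use \eqref{eq:mean} to write
\[
H=\big(\E[W]-\beta v_{k+1}v_{k+1}^T\big)+DP+PD-PDP-\mu P .
\]
The matrix in parentheses is $\E[W]$ with its $C_{k+1}\times C_{k+1}$ block set to zero. Each of the other four matrices has all its entries in $[-\epsilon,\epsilon]$. Indeed, the nonzero entries of $DP$ and $PD=(DP)^T$ are among the averages in \eqref{eq:noise}, those of $P(DP)$ are averages of entries of $DP$, and those of $\mu P$ are $\mu/r_q\le\epsilon$. Therefore $H_{ii}\ge\alpha-4\epsilon$ if $i$ is not an outlier, and
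\[
H_{ii}+H_{jj}-2H_{ij}\ge
\begin{cases}
2\alpha-2\beta-16\epsilon&\text{if $i$ and $j$ lie in different clusters,}\\
\alpha-2\beta-16\epsilon&\text{if exactly one of $i,j$ is an outlier.}
\end{cases}
\]
Since $16\epsilon=\gamma$, all three bounds are nonnegative by the definition of $\gamma$. This proves Theorem~\ref{thm:main}.\qed

%======================================================================
\section{Proof of Theorem~\ref{thm:bi}}
\label{sec:biproof}
%======================================================================

We bound the objective of \eqref{eq:bisdp} by a function of $Z_{U,U}$ plus a function of $Z_{V,V}$, and apply Lemma~\ref{lem:trace} to each. Write $Q_U=I-FF^T$ and $Q_V=I-GG^T$.

\subsection{A sufficient condition for optimality and uniqueness}

\begin{theorem}\label{thm:bidet}
Let $\mu>0$ and $B\in\R^{M\times N}$. Put $K=F^TBG$ and
\begin{align*}
H_U&=BGF^T+FG^TB^T-F(K+\mu I)F^T,\\
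H_V&=B^TFG^T+GF^TB-G(K+\mu I)G^T.
\end{align*}
Suppose that
\begin{enumerate}
\item[(a)] $B\ge W$, with equality on the blocks $U_q\times V_q$, $q\le k$;
\item[(b)] $K$ is symmetric, $K\succeq\mu I$, and $\nu:=\max\{\|Q_UB\|,\|BQ_V\|\}<\mu/2$;
\item[(c)] $H_U$ and $H_V$ satisfy \eqref{eq:H}.
\end{enumerate}
Then $Z^*$ is the unique optimal solution of \eqref{eq:bisdp}.
\end{theorem}

\begin{proof}
Given $x\in\R^M$ and $y\in\R^N$, write $x=Fa+\bar x$ and $y=Gb+\bar y$, where $\bar x=Q_Ux$ and $\bar y=Q_Vy$. Put $d=a-b$. Expanding gives
\begin{align*}
x^T(H_U+\mu I)x&=a^TKa+2\bar x^TBGa+\mu\|\bar x\|^2,\\
y^T(H_V+\mu I)y&=b^TKb+2b^TF^TB\bar y+\mu\|\bar y\|^2,\\
x^TBy&=a^TKb+\bar x^TBGb+a^TF^TB\bar y+\bar x^TB\bar y .
\end{align*}
Hence, by (b) and the inequality $2st\le s^2+t^2$,
\begin{align}
&x^T(H_U+\mu I)x+y^T(H_V+\mu I)y-2x^TBy\notag\\
&\qquad=d^TKd+\mu\|\bar x\|^2+\mu\|\bar y\|^2+2\bar x^TBGd-2d^TF^TB\bar y-2\bar x^TB\bar y\notag\\
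&\qquad\ge(\mu-2\nu)\big(\|d\|^2+\|\bar x\|^2+\|\bar y\|^2\big)\ge0.\label{eq:quad}
\end{align}
Let $Z$ be feasible and write $Z=\sum_\ell z_\ell z_\ell^T$ with $z_\ell=(x_\ell;y_\ell)$. We use (a), then \eqref{eq:quad} summed over $\ell$, and then Lemma~\ref{lem:trace}:
\begin{align*}
2\tr(W^TZ_{U,V})\le2\tr(B^TZ_{U,V})&\le\tr(H_UZ_{U,U})+\tr(H_VZ_{V,V})+2k\mu\\
&\le\tr H_U+\tr H_V+2k\mu=2\tr K .
\end{align*}
By (a), $\tr K=\tr(F^TWG)$, so $Z^*$ is optimal.

If $Z$ is also optimal, then $d$, $\bar x$ and $\bar y$ vanish for every $z_\ell$. That is, $z_\ell=(Fa_\ell;Ga_\ell)$ for some $a_\ell\in\R^k$. Let $\Gamma=\sum_\ell a_\ell a_\ell^T$. The matrix $Z_{U,U}=F\Gamma F^T$ has trace $k$ and eigenvalues at most $1$. Hence $\Gamma=I$ and $Z=Z^*$.
\end{proof}

\subsection{Choice of $B$ and verification in the planted case}

Since $\alpha^2\tau_->\beta^2\tau_+$, we may fix $\theta$ with $\beta\sqrt{\tau_+/\tau_-}<\theta<\alpha$. Below, $\epsilon>0$ is chosen sufficiently small and then $c\ge1$ sufficiently large, both depending only on $\alpha,\beta,\tau_\pm$. Put $\mu=\epsilon\hat n$ and $D=W-\E[W]$.

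Apply Lemma~\ref{lem:noise} to the symmetric matrix $\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$ and the $2k$ sets $U_q,V_q$, $q\le k$. Except with probability
\[
2\exp(-M-N)+4k(M+N)\exp\big(-2\epsilon^2\min\{1,\tau_-^2\}\,\hat n\big),
\]
we have $\|D\|<4\sqrt{M+N}$, and every average of a row of $D$ over some $V_q$, or of a column of $D$ over some $U_q$, lies in $[-\epsilon,\epsilon]$. We have $M\le\tau_+^2N$, and \eqref{eq:bihyp} gives $k\le N\le\hat n^2$ and $\hat n\ge c^2$. For large $c$ the exceptional probability is therefore at most $\exp(-c'\hat n)$, with $c'$ as in the theorem. From now on we assume these bounds on $D$.

Obtain $B$ from $W$ as follows: for all distinct $q,s\le k$, add to every entry of the block $U_q\times V_s$ the constant that makes the average of this block equal to $\theta\sqrt{\tau_s/\tau_q}$. We check the conditions of Theorem~\ref{thm:bidet}.

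\emph{Condition (a).} Each added constant is at least $\theta\sqrt{\tau_-/\tau_+}-\beta-\epsilon$, which is positive for small $\epsilon$.

\emph{Condition (b).} The entry $K_{qs}$ is $\sqrt{m_qn_s}$ times the average of $B$ on $U_q\times V_s$. Let $w_q=\sqrt{\tau_qn_q}$. Then $K_{qs}=\theta w_qw_s$ for $q\ne s$, and $K_{qq}\ge(\alpha-\epsilon)w_q^2$. Thus $K-\theta ww^T$ is diagonal, and for small $\epsilon$ its diagonal entries are at least $(\alpha-\theta-\epsilon)\tau_-\hat n\ge\mu$. So $K$ is symmetric and $K\succeq\mu I$.

The matrix $B-D$ is constant on every block, and equals $\beta$ in the rows and columns of outliers. Therefore
\[
Q_UB=Q_UD+\beta u_{k+1}\e^T,\qquad BQ_V=DQ_V+\beta\e v_{k+1}^T .
\]
It follows that $\nu\le4\sqrt{(1+\tau_+^2)N}+\tau_+\sqrt{n_{k+1}N}$. By \eqref{eq:bihyp}, this is less than $\mu/2$ for large $c$.

\emph{Condition (c).} We have $y^TH_Vy=0$ whenever $G^Ty=0$. As in Section~\ref{sec:verify}, this settles the first inequality of \eqref{eq:H} for outliers, and the second when $i$ and $j$ lie in the same one of $V_1,\dots,V_{k+1}$.

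For the remaining cases, let $q,s\le k$ and $i\in V_q$. The entry $(GF^TB)_{ij}$ is $\tau_q$ times the average over $U_q$ of column $j$ of $B$. If $j\in V_s$, then $(GKG^T)_{ij}=K_{qs}/\sqrt{n_qn_s}$. The rows of $G$ indexed by outliers are zero, and the entries of $\mu GG^T$ are $O(\epsilon)$, where implied constants depend only on $\tau_\pm$. Hence
\[
(H_V)_{ij}=O(\epsilon)+
\begin{cases}
\alpha\tau_q&\text{if }j\in V_q,\\
\theta\sqrt{\tau_q\tau_s}&\text{if }j\in V_s,\ s\ne q,\\
\beta\tau_q&\text{if }j\in V_{k+1}.
\end{cases}
\]
Up to $O(\epsilon)$, the quantities in \eqref{eq:H} that remain to be checked are thus
\[
\alpha\tau_q,\qquad
\alpha(\tau_q+\tau_s)-2\theta\sqrt{\tau_q\tau_s}\ \ge\ 2(\alpha-\theta)\sqrt{\tau_q\tau_s},\qquad
(\alpha-2\beta)\tau_q,
\]
and the last occurs only when there are outliers. Each is bounded below by a positive constant depending only on $\alpha,\beta,\tau_\pm$. So $H_V$ satisfies \eqref{eq:H} for small $\epsilon$.

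Exchanging the roles of $U$ and $V$ replaces each $\tau_q$ by $1/\tau_q$ and $B$ by $B^T$, and the entries of $\mu FF^T$ are also $O(\epsilon)$. The same computation therefore applies to $H_U$. This proves Theorem~\ref{thm:bi}.\qed

\end{document}
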